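# LEAVING A DOMAIN IN NONLOCAL SEARCH BASED ON POTENTIAL THEORY: A COUNTEREXAMPLE AND A CORRECTED THEOREM

Claude

*Autonomous unpublished manuscript*

The theorem of Kaplinskii, Pesin, and Propoi [1] on leaving the nonperspective domain is shown to be false as stated. A corrected theorem is given a short proof. It assumes a bounded domain, a source of the potential that does not move with the search point, an explicit law for the directions, and the divergence of one series.

## 1. INTRODUCTION

Kaplinskii and Propoi [2, 3] proposed search methods driven by the Newtonian field of the objective function. The main theorem of [1] asserts that such a search almost surely leaves the nonperspective domain in finite time. Its proof takes the potential as a Liapunov function and applies an exit criterion from [4].

In this work we show that the assertion is false, so that **no proof of it at full strength, simpler or otherwise, exists**. We then obtain its conclusion under changed hypotheses. The proof uses one identity for integrals along rays and the Cauchy–Schwarz inequality. It needs no estimates of the potential and no exit criterion.

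The idea of following the transport of volume instead of a Liapunov function is that of Rantzer's dual method [5]. Stochastic versions appear in [6–8]. The closest is [8], where a strictly subinvariant function is shown to sweep a time-homogeneous Markov process out of a set. Here the process is inhomogeneous, and we estimate each step directly. The ray integrals are the divergent beam transform of tomography (see [9]), and the Cauchy–Schwarz inequality is used as in the classical Schur test. No theorem from these works is used in our proofs.

## 2. STATEMENT OF THE PROBLEM

Let $n\ge2$, and let $f:R^n\to R$ be a Borel function to be minimized. For constants $c$ and $0<\varepsilon<K<\infty$, put

$$\hat f=f-c,\qquad D=\{x\mid \varepsilon<\hat f(x)<K\}.$$

As in [1], the nonperspective domain $D$ is assumed to be open and nonempty. The search process is

$$X^{N+1}=X^N+\alpha_NY^{N+1},\qquad N=0,1,\dots,\tag{1}$$

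where the $\alpha_N$ are positive numbers. Its mean direction and exit time are

$$\bar y_N(x)=E[Y^{N+1}\mid X^N=x],\qquad \tau=\inf\{N\mid X^N\notin D\}.$$

We write $|\cdot|$ for volume, $B(x,r)$ for an open ball, $S$ for the unit sphere, $\omega_n$ for its area, and $\sigma$ for the uniform probability measure on $S$.

At step $N$ the objective function is weighted by a probability density $w_N(x,\cdot)$, which may depend on the current point $x$. This density is denoted by $p_{U^N}$ in [1]. The source and its potential are

$$\rho_N^x(s)=\hat f(s)\,w_N(x,s)\,1_D(s),\qquad \varphi(N,x)=\int\rho_N^x(s)\,G(x,s)\,ds,\tag{2}$$

where $G$ is the fundamental solution of $-\Delta$. Introduce the ray integrals

$$A_N(x,y)=\int_0^\infty\rho_N^x(x-ty)\,dt,\qquad y\in S.\tag{3}$$

The substitution $s=x-ty$ expresses the Newtonian field of the source as

$$v_N(x)=\int\rho_N^x(s)\,\frac{x-s}{\omega_n\|x-s\|^n}\,ds=\frac12\int_S y\,[A_N(x,y)-A_N(x,-y)]\,d\sigma(y).\tag{4}$$

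Theorem 1 of [1] claims that $\tau<\infty$ almost surely under the following conditions:

1) the process (1) is Markov, with $E\|X^0\|<\infty$ and $E\|Y^1\|<\infty$;

2) the Liapunov function is the potential (2);

3) $\|Y^{N+1}\|=1$;

4) the density $w_N(x,\cdot)$ is concentrated in $B(x,r_N)$, where $x$ is the realization of $X^N$;

5) the conditional law of $X^{N+1}$ given $X^N=x$ is concentrated in $D$;

6) $0<p_N\le w_N(x,s)\le P_N<\infty$ for $s\in B(x,r_N)$;

7) the parameters satisfy

$$\sum\alpha_Nr_N^2p_N=\infty,\quad \sum\alpha_N=\infty,\quad \sum\alpha_N^2r_NP_N<\infty,\quad \alpha_N<\frac{\varepsilon}{4K}\,\frac{r_Np_N}{P_N}.$$

It is also assumed in [1] that $f$ attains its minimum and that the ball around the current point lies in $D$.

## 3. CONDITIONS FOR LEAVING THE DOMAIN

Condition 5) itself forbids an exit. The first theorem shows that it is compatible with all the other conditions, so the claim is not vacuously true. It also shows that the claim cannot be saved by deleting 5) and directing the search along the Newtonian field.

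**THEOREM 1.** For every $n\ge2$ there exist a Lipschitz function $f$ attaining its minimum, constants $c,\varepsilon,K$ for which $D$ is a ball, weights $w_N$, and a process (1) such that:

(i) conditions 1)–7) hold, and $B(X^N,r_N)\subset D$ for all $N$;

(ii) $\bar y_N(X^N)$ is a positive multiple of $v_N(X^N)$ for all $N$;

(iii) $\tau=\infty$ almost surely.

In the corrected theorem the source may change with time but not with the search point, and the law of the directions is specified.

**THEOREM 2.** Let $D$ be bounded, with diameter $d$, and let:

(a) for $x,s\in D$, the weight $w_N(x,s)$ be independent of $x$ and satisfy

$$0<p_N\le w_N(x,s)\le P_N<\infty;$$

(b) given $X^0,\dots,X^N$ with $X^N=x\in D$, the vector $Y^{N+1}$ have the following density with respect to $\sigma$:

$$k_N(x,y)=1+\frac{A_N(x,y)-A_N(x,-y)}{2M_N},\qquad M_N=KP_Nd;\tag{5}$$

(c) the series $\sum\alpha_Np_N/P_N$ diverge.

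Then $\tau<\infty$ almost surely, for every initial distribution. If $X^0$ has a density $g\in L^2(R^n)$, then in addition

$$\Pr(\tau>N)\le\|g\|_2\,|D|^{1/2}\exp\Big(-\frac12\sum_{j<N}q_j\Big),\qquad q_j=\min\Big\{b_n,\ \frac{\varepsilon\alpha_jp_j}{nM_j}\Big\},\tag{6}$$

where $b_n\in(0,1/4]$ depends only on $n$.

Both theorems are proved in the Appendix.

## 4. DISCUSSION

**The law of the directions.** A line meets $D$ in a set of length at most $d$, so $0\le A_N\le M_N$. The fraction in (5) is odd in $y$. Hence

$$\tfrac12\le k_N\le\tfrac32,\qquad \int_Sk_N(x,y)\,d\sigma(y)=1.\tag{7}$$

By (4), $\bar y_N=v_N/M_N$ in $D$. Thus the directions are unit vectors, as in [1], and their mean is the Newtonian field up to a factor independent of $x$. No smoothness of $f$ or of the boundary of $D$ is required.

**Comparison of the hypotheses.** Condition (a) holds for the uniform density on $B(x,r_N)$ when $r_N>d$. It excludes the small moving balls allowed in [1].

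The single condition (c) takes the place of the four conditions in 7). It follows from the second of them if $P_N/p_N$ is bounded. It follows from the first if $r_N^2P_N$ is bounded, as in the worked example of [1, Sec. 4]. It does not follow from 7) in general: take $r_N$ and $p_N$ constant, $P_N$ of order $N^{1/2}$, and $\alpha_N$ a small multiple of $1/(N+1)$.

None of (a), (b), (c) can simply be omitted. Examples are given at the end of the Appendix.

**The error in the original proof.** For $n\ge3$, estimate (A.4) of [1] asserts, with the index $N$ omitted, that

$$I_1=\int_{B(x,r)}G(x+\alpha y,s)\,w(x,s)\,ds\le\frac{2Pr\alpha}{n-2}.$$

It is obtained by integrating only over the shell $r-\alpha\le\|s-x-\alpha y\|\le r+\alpha$. But the region of integration also contains the ball $B(x+\alpha y,r-\alpha)$, and therefore

$$I_1\ge\frac{p\,(r-\alpha)^2}{2(n-2)}.$$

The two bounds are incompatible for small $\alpha$. The negative drift of the potential claimed in [1] rests on the first of them.

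**Other readings of the claim.** One might require $B(x,r_N)\subset D$ at every $x\in D$, and not only at realizations of $X^N$. Then $D$ is both open and closed, so $D=R^n$ and no exit is possible. One might instead require the exact equality $p_{X^N}\bar y_N=v_N$ along the trajectory, where $p_{X^N}$ is the density of $X^N$, as [1, Sec. 2] suggests. The remark after the proof of Theorem 1 refutes this version too.

## 5. CONCLUSION

Conditions 1)–7) do not force the search to leave the nonperspective domain: a source that travels with the search point can attract it to a local minimum. Under (a)–(c), each step contracts the probability of remaining in a bounded domain, viewed as a function in $L^2$, and the exit follows. We make no claim about the later parts of the series begun in [1].

## APPENDIX

**Proof of Theorem 1.** Take

$$f(x)=\max\{0,\ \min(3+\|x\|^2,\ 5-\|x\|^2)\},\qquad c=0,\quad\varepsilon=1,\quad K=5.$$

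Then $D=B(0,2)$, and $f(x)=3+\|x\|^2$ in the unit ball. Let $w_N(x,\cdot)$ be uniform on $B(x,1/2)$, and put

$$r_N=\frac12,\qquad p_N=P_N=p=\frac1{|B(0,1/2)|},\qquad\alpha_N=\frac1{50(N+1)}.$$

Conditions 4), 6), and 7) hold, the last inequality in 7) being $\alpha_N<1/40$. Condition 2) is only a definition.

Let $X^0$ be uniform on $B(0,1/4)$. Given the past and $X^N=x$, choose $Y^{N+1}$ uniformly on the cap

$$\{y\in S\mid\langle x,y\rangle\le-\|x\|/2\}.$$

Conditions 1) and 3) hold. For $y$ in this cap,

$$\|x+\alpha y\|^2\le\|x\|^2-\alpha\|x\|+\alpha^2\le\max(\|x\|,\alpha)^2.$$

This gives 5) at every $x\in D$. It also gives $\|X^N\|<1/4$ for all $N$, which proves (i) and (iii).

For $\|x\|\le1/2$ we have

$$A_N(x,y)-A_N(x,-y)=p\int_0^{1/2}\big(\|x-ty\|^2-\|x+ty\|^2\big)\,dt=-\frac p2\langle x,y\rangle.\tag{A.1}$$

Hence $v_N(x)=-px/(4n)$ by (4). By symmetry, the mean of the cap is also a positive multiple of $-x$. This proves (ii). ∎

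*Remark.* In this example replace $f$ by $\max\{0,\min(4,5-\|x\|^2)\}$, and choose $Y^{N+1}$ uniformly among the unit vectors orthogonal to $X^N$. Then

$$\|X^N\|^2=\|X^0\|^2+\sum_{j<N}\alpha_j^2<1/8.$$

Each $X^N$ has a density, and $\bar y_N=v_N=0$ on $B(0,1/2)$. So conditions 1)–7) and the equality $p_{X^N}\bar y_N=v_N$ hold along the trajectory, while $\tau=\infty$.

**Proof of Theorem 2.** We first consider one step and omit its index. By (a), the source $\rho$ is the same for all $x\in D$. Using this source, define $A$ and $k$ by (3) and (5) for all $x\in R^n$. Relations (7) remain valid. For Borel functions $u\ge0$ put

$$Tu(x)=\int_Su(x+\alpha y)\,k(x,y)\,d\sigma(y),\qquad T^*u(z)=\int_Su(z-\alpha y)\,k(z-\alpha y,y)\,d\sigma(y).$$

The substitution $z=x+\alpha y$ gives $\int u_1\,Tu_2=\int u_2\,T^*u_1$.

When the base point moves from $z$ to $z-\alpha y$, the segment between these points passes from one of the two rays in (5) to the other. Therefore

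$$k(z-\alpha y,y)=k(z,y)-\frac1M\int_0^\alpha\rho(z-ty)\,dt.\tag{A.2}$$

Let $m(z)$ be the fraction of the ball $B(z,\alpha)$ that lies in $D$:

$$m(z)=\frac n\alpha\int_S\int_0^\alpha1_D(z-ty)\,(t/\alpha)^{n-1}\,dt\,d\sigma(y).$$

Integrate (A.2) over $S$. Using (7), $\rho\ge\varepsilon p\,1_D$, and $t/\alpha\le1$, we obtain

$$T^*1(z)\le1-\frac{\varepsilon\alpha p}{nM}\,m(z).\tag{A.3}$$

Now let $y,y'$ be independent with law $\sigma$. Their scalar product has density proportional to $(1-\xi^2)^{(n-3)/2}$ on $(-1,1)$. Hence $\|y'-y\|$ has density proportional to $t^{n-2}(1-t^2/4)^{(n-3)/2}$ on $(0,2)$, which is at least a positive constant times $t^{n-1}$ on $(0,1)$. The law of $y'-y$ is rotation invariant, so it dominates $4b_n$ times the uniform law on $B(0,1)$, for some $b_n\in(0,1/4]$. Since $k\ge1/2$,

$$T^*T1_{R^n\setminus D}(z)\ge\tfrac14\Pr\big(z+\alpha(y'-y)\notin D\big)\ge b_n\,(1-m(z)).\tag{A.4}$$

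Because $T1=1$, subtracting (A.4) from (A.3) gives $T^*T1_D\le1-q$, with $q$ as in (6). If $u$ vanishes outside $D$, the Cauchy–Schwarz inequality gives $(Tu)^2\le T1_D\cdot T(u^2)$. Thus

$$\int(Tu)^2\le\int u^2\,T^*T1_D\le(1-q)\int u^2.\tag{A.5}$$

Restore the indices. Let $h_{j,N}(x)$ be the probability that the process started from $x$ at time $j$ lies in $D$ at all times $j,\dots,N$. By (b),

$$h_{N,N}=1_D,\qquad h_{j,N}=1_D\,T_jh_{j+1,N}\quad(j<N).$$

Applying (A.5) repeatedly, we get

$$\|h_{j,N}\|_2^2\le|D|\exp\Big(-\sum_{i=j}^{N-1}q_i\Big).\tag{A.6}$$

If $X^0$ has density $g$, then $\Pr(\tau>N)=\int g\,h_{0,N}$, and (6) follows.

Finally, (c) gives $\sum q_i=\infty$. By (A.6), the decreasing limit $h=\lim_Nh_{2,N}$ vanishes almost everywhere. Since $k\le3/2$, for every $x$ we have

$$\Pr(\tau=\infty\mid X^0=x)\le\tfrac94\,E\,h(x+\alpha_0y+\alpha_1y').$$

The vector $\alpha_0y+\alpha_1y'$ has a density, because its law is rotation invariant and its squared length $\alpha_0^2+\alpha_1^2+2\alpha_0\alpha_1\langle y,y'\rangle$ has a density. The right-hand side is therefore zero. Integration over the law of $X^0$ completes the proof. ∎

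**Omission of the conditions of Theorem 2.**

*Condition (a).* Keep $f$, $w_N$, $\alpha_N$, and $X^0$ from the proof of Theorem 1, but choose the directions by (5). Then (b) and (c) hold. For $\|x\|\le1/2$, formula (A.1) and $M_N=20p$ give $k_N(x,y)=1-\langle x,y\rangle/80$. Hence $\langle x,\bar y_N(x)\rangle\le0$ and

$$E[\|X^{N+1}\|^2\mid X^N=x]\le\|x\|^2+\alpha_N^2.$$

Let $\theta$ be the first time at which $\|X^N\|>1/2$. Then

$$\tfrac14\Pr(\theta\le N)\le E\|X^{\min(N,\theta)}\|^2\le\tfrac1{16}+\sum\alpha_j^2<\tfrac18.$$

Consequently $\Pr(\tau=\infty)\ge1/2$.

*Condition (b).* Keep the process from the proof of Theorem 1, and let the weights be uniform on $B(x,5)$. Then (a) and (c) hold, but $\tau=\infty$.

*Condition (c).* If $X^0=x\in D$ and $\sum\alpha_N$ is less than the distance from $x$ to the boundary of $D$, no choice of unit directions leads out of $D$.
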